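\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\one{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem*{thmI}{Theorem 2.1}
\newtheorem*{thmII}{Theorem 2.2}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{A Short Proof of Pathwise Accuracy of\\ Metropolized Integrators for SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Bou-Rabee and
Vanden-Eijnden that Metropolized Euler integrators for overdamped Langevin
dynamics have strong order $3/4$, even if the drift is not globally Lipschitz.
The proof needs neither geometric ergodicity nor a Lyapunov function for the
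integrator. The moments of the integrator are instead bounded in terms of the
error being estimated, and a single recursion finishes the argument. The same
proof shows that the untruncated algorithm need not be started from equilibrium.
The recursion also gives first-order accuracy for the Metropolized inertial
Langevin integrator.
\end{abstract}

\section{Introduction}

\paragraph{Purpose of the Paper.}

A Metropolized integrator passes each step of a numerical scheme through a
Metropolis--Hastings test, and so preserves the equilibrium distribution of the
SDE exactly. Bou-Rabee and Vanden-Eijnden \cite{BV} found that the rejections do
not destroy pathwise accuracy. For overdamped Langevin dynamics with step size
$h$, their main result is a root-mean-square error of order $h^{3/4}$ on bounded
time intervals for
\begin{description}
\item[(i)] the algorithm with truncated drift (MALTA), started from any point; and
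\item[(ii)] the algorithm without truncation (MALA), started from equilibrium.
\end{description}
This paper derives (i) and (ii), under the same hypotheses, from one estimate
whose proof takes about two pages. The estimate also covers MALA started from any
point, a case that the method of \cite{BV} does not reach.

\paragraph{Motivation.}

The argument of \cite{BV} follows the classical pattern \cite{MT,HMS}. It restarts
the exact solution from each iterate, estimates the local error, and transports
that error with regularity estimates for the stochastic flow. The local error
grows with the energy, so moments of the integrator must be bounded beforehand,
uniformly in $h$. Away from equilibrium this is the hard step. For MALTA,
\cite{BV} refers it to the geometric ergodicity estimates of Atchad\'e \cite{At}
and does not write out the deduction.

Later work keeps this structure. Fathi and Stoltz \cite{FS} use it on a compact
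state space, and for unbounded spaces they appeal to an equilibrium start or to
geometric ergodicity \cite[Remark 4]{FS}. The general convergence theorem of
Tretyakov and Zhang \cite{TZ} takes the moment bounds as a hypothesis, to be
checked for each scheme. A Lyapunov function for MALA, valid below an
$h$-dependent energy level, is constructed in \cite{BH} under further assumptions
on the potential.

The point of this paper is that the moments need not be bounded beforehand. Where
the integrator is within distance one of the solution, its energy is comparable to
that of the solution. The probability that it is farther away is at most the
mean-square error. On that event a very crude energy bound is enough, and
invariance of the equilibrium distribution supplies one in a few lines. We also
compare both the integrator and the solution with a plain Euler step, which removes
the stochastic flow from the proof. Finally, a pointwise inequality replaces the
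Laplace expansion of the rejection probability.

Several ingredients are borrowed. The formulas for the acceptance ratios are those
of \cite{BV}, and are rederived here. The crude energy bound rests on the fact that
an accepted move has bounded density with respect to the target. Belloni and
Chernozhukov \cite{BC} used this to produce warm starts; see also
\cite[\S5.2]{ALPW}. Measuring a local error by its second moment and its conditional
mean is due to Milstein \cite{MT}, and our recursion is of the kind used by Beyn,
Isaak and Kruse \cite{BIK}. Localizing a scheme near the exact solution \cite{Gy},
or below an $h$-dependent level \cite[Lemma 3.1]{TZ}, is also familiar. What appears
to be new is the combination of these devices in Lemma~\ref{moments}.

\paragraph{Organization of the Paper.}

The integrators are defined in \S\ref{sec:main}, where the theorems are stated and
compared with those of \cite{BV}. The main theorem is proved in \S\ref{sec:over},
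and its inertial companion in \S\ref{sec:inertial}. Concluding remarks follow in
\S\ref{sec:concl}, and two elementary lemmas are checked in \S\ref{sec:lemmas}.
Statements of \cite{BV} are numbered as in its arXiv version.

\section{Main Results}\label{sec:main}

Throughout, $U\in C^\infty(\R^n,\R)$, $\beta>0$, $0<h\le1$ and $t_k=kh$. The
$n$-dimensional Brownian motion $W$, the uniform random variables
$\zeta_0,\zeta_1,\dots$ on $(0,1)$, and the initial condition are independent. The
integrator and the solution start from the same state. We write $\E^x$ if this
state is $x$, and $\E_\mu$ if it is drawn from the equilibrium distribution $\mu$.

\subsection{Overdamped Langevin}

Consider
\begin{equation}\label{sde}
dY=b(Y)\,dt+\sigma\,dW,\qquad b=-\nabla U,\qquad \sigma=\sqrt{2\beta^{-1}},
\end{equation}
and let $\mu$ be the probability measure with density $\pi\propto e^{-\beta U}$.

\paragraph{MALA and MALTA.}

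The two algorithms \cite{RT} differ only in the drift of the proposal:
\[
b_h=b\quad\text{(MALA)},\qquad\qquad b_h=\frac{b}{1\vee h|b|}\quad\text{(MALTA)}.
\]
From $X_k$ they propose
\[
X^*_{k+1}=X_k+h\,b_h(X_k)+\xi_k,\qquad \xi_k=\sigma\big(W(t_{k+1})-W(t_k)\big).
\]
Thus the proposal density $q_h(x,\cdot)$ is Gaussian with mean $x+hb_h(x)$ and
covariance $\sigma^2hI$. The new state is $X_{k+1}=X^*_{k+1}$ if
$\zeta_k<\alpha_h(X_k,X^*_{k+1})$, and $X_{k+1}=X_k$ otherwise, where
\begin{equation}\label{alpha}
\alpha_h(x,y)=1\wedge\frac{q_h(y,x)\pi(y)}{q_h(x,y)\pi(x)} .
\end{equation}
Since $\pi(x)q_h(x,y)\alpha_h(x,y)$ is symmetric in $(x,y)$, the transition kernel
$P_h$ of the chain preserves $\mu$. We extend the chain to all times by
\begin{equation}\label{interp}
\bar X(t)=X_k+\sigma\big(W(t)-W(t_k)\big),\qquad t_k\le t<t_{k+1},
\end{equation}
so that $\bar X(t_k)=X_k$.

\paragraph{Main Result I: Strong Convergence of MALA \& MALTA.}

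Our hypothesis is Assumption~4.1 of \cite{BV}, recalled below as
Assumption~\ref{sa}.

\begin{theorem}[Strong Accuracy from Any Initial Condition]\label{main}
Let Assumption~\ref{sa} hold and let $T>0$. There is a constant $C(T)$ such that
both MALA and MALTA satisfy
\[
\Big(\E^x\,|\bar X(t)-Y(t)|^2\Big)^{1/2}\le C(T)\,\big(1+U(x)\big)^6\,h^{3/4}
\]
whenever $x\in\R^n$, $0<h\le1$ and $0\le t\le T$.
\end{theorem}

Restricting to $U(x)\le E_0$ gives (i), which is Theorem~2.1 of \cite{BV}. Squaring
and integrating against $\mu$ gives (ii), which is Theorem~2.2 of \cite{BV}. The
integral is finite by Lemma~\ref{prelim}~(B).

\begin{Remark}\label{grid}
The theorems of \cite{BV} are printed with $X_{\lfloor t/h\rfloor}$ in place of
$\bar X(t)$. The proof there treats the times $t=t_k$, at which the two agree.
Between these times the printed bound is false for every integrator. Indeed
$X_0-Y(h/2)=-\sigma W(h/2)+O(h)$ in $L^2$, and this has size $h^{1/2}$. Keeping the
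Brownian increment, as in \eqref{interp}, makes the bound true for all $t$.
\end{Remark}

\subsection{Inertial Langevin}

Let $M$ be a symmetric positive definite matrix and let $\gamma>0$. The state is
now $x=(q,p)\in\R^{2n}$, the noise strength is $\sigma=\sqrt{2\gamma\beta^{-1}}$, and
\begin{equation}\label{sde2}
dY=b(Y)\,dt+(0,\sigma\,dW),\qquad
b(q,p)=\big(M^{-1}p,\,-\nabla U(q)-\gamma M^{-1}p\big).
\end{equation}
The invariant probability measure $\mu$ has density
$\pi(q,p)\propto e^{-\beta(U(q)+\kappa(p))}$, where $\kappa(p)=\frac12p^TM^{-1}p$.

\paragraph{MAGLA.}

The Metropolis-adjusted geometric Langevin algorithm of \cite{BV} proposes a
St\"ormer--Verlet step between two exact Ornstein--Uhlenbeck half-steps. Put
$B=e^{-\gamma M^{-1}h/2}$ and
$\eta(t)=\sigma\int_{t}^{t+h/2}e^{-\gamma M^{-1}(t+h/2-s)}\,dW(s)$. Write
$\eta_k=\eta(t_k)$ and $\eta_k'=\eta(t_k+h/2)$. From $X_k=(Q,P)$ the proposal
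$X^*_{k+1}=(Q^*,P^*)$ is computed by
\begin{equation}\label{gla}
\begin{aligned}
u&=BP+\eta_k, & Q^*&=Q+hM^{-1}\big(u-\tfrac h2\nabla U(Q)\big),\\
v&=u-\tfrac h2\big(\nabla U(Q)+\nabla U(Q^*)\big),\qquad & P^*&=Bv+\eta_k' .
\end{aligned}
\end{equation}
Let $q_h$ be its transition density, let $\varphi(q,p)=(q,-p)$, and set
\begin{equation}\label{alpha2}
\alpha_h(x,y)=1\wedge\frac{q_h(y,\varphi x)\pi(y)}{q_h(x,\varphi y)\pi(x)} .
\end{equation}
Then $X_{k+1}=X^*_{k+1}$ if $\zeta_k<\alpha_h(X_k,X^*_{k+1})$, and
$X_{k+1}=\varphi X_k$ otherwise. We define $\bar X$ as in \eqref{interp}, adding the
Brownian increment to the momentum only.

\paragraph{Main Result II: Strong Convergence of MAGLA.}

The following is the counterpart of Theorem~2.3 of \cite{BV}.

\begin{theorem}[MAGLA Strong Accuracy from Equilibrium]\label{main2}
Let Assumption~\ref{sa2} hold and let $T>0$. There is a constant $C(T)$ such that
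MAGLA satisfies
\[
\Big(\E_\mu\,|\bar X(t)-Y(t)|^2\Big)^{1/2}\le C(T)\,h
\]
whenever $0<h\le1$ and $0\le t\le T$.
\end{theorem}

Assumption~\ref{sa2} differs from the hypotheses printed in \cite{BV} in two ways.
It omits Assumption~5.1~(B) of that paper, which no potential satisfies
(Lemma~\ref{lipschitz}). It also lists the requirement that $U$ have finite moments
under $\mu$, which \cite{BV} uses tacitly to integrate its local error constants.

\section{Overdamped Langevin}\label{sec:over}

\subsection{Preliminaries}

\paragraph{Structural Assumptions.}

Let $L=b\cdot\nabla+\beta^{-1}\Delta$ be the generator of \eqref{sde}, and set
\[
V=1+U,\qquad \Phi=V^{12}.
\]

\begin{Assumption}\label{sa}
There are positive constants $K_0$, $K$, $\delta_\ell$, $M_\ell$ for which the
following hold for all $x,y\in\R^n$ and all integers $\ell\ge1$.
\begin{description}
\item[A)] $U(x)\ge K_0|x|$.
\item[B)] $L(U^\ell)\le-\delta_\ell U^\ell+M_\ell$.
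\item[C)] $|b(x)-b(y)|\le K\big(U(x)+U(y)\big)|x-y|$.
\item[D)] $\langle b(x)-b(y),x-y\rangle\le K|x-y|^2$.
\item[E)] $|\nabla U|\vee\|D^2U\|\vee\|D^3U\|\le KV$.
\end{description}
\end{Assumption}

The letter $C$ stands for constants that may depend on $T$ and on the SDE, but not
on $h$, $k$ or any point of the state space. The next lemma is routine and is
checked in \S\ref{sec:lemmas}.

\begin{lemma}[Consequences of the Assumptions]\label{prelim}
Under Assumption~\ref{sa}:
\begin{description}
\item[A)] $V(y)\le e^KV(x)$ whenever $|x-y|\le1$;
\item[B)] $\int_{\R^n}V^me^{-cV}dy<\infty$ for all $m\ge0$ and $c>0$;
\item[C)] $Y$ does not explode, and $\E^x\Phi(Y(t))\le C\Phi(x)$ for $t\le T$.
\end{description}
\end{lemma}

\paragraph{Errors and Defects.}

For the rest of \S\ref{sec:over}, Assumption~\ref{sa} is in force, all times are at
most $T$, and $\E=\E^x$. Write
\[
Y_k=Y(t_k),\qquad e_k=X_k-Y_k,\qquad \epsilon_k=\E|e_k|^2 .
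\]
Define the defects $r_k$ and $s_k$ of the two processes, relative to an Euler step, by
\begin{equation}\label{defects}
X_{k+1}=X_k+hb(X_k)+\xi_k+r_k,\qquad Y_{k+1}=Y_k+hb(Y_k)+\xi_k+s_k .
\end{equation}
Let $\E_k$ be conditional expectation given $X_0$, $(W(t))_{t\le t_k}$ and
$(\zeta_j)_{j<k}$. The size of a defect is measured by
\[
\D_k(r)=\E|r|^2+h^{-1}\,\E\big|\E_kr\big|^2 .
\]

\subsection{MALA, MALTA and their Properties}

\paragraph{Moments.}

The first lemma takes the place of geometric ergodicity.

\begin{lemma}[The Error Controls the Moments]\label{moments}
\[
\E\,\Phi(X_k)\le C\Phi(x)+h^{-1}\,\mathbb P(|e_k|>1)\le C\Phi(x)+h^{-1}\epsilon_k .
\]
\end{lemma}

\begin{proof}
By \eqref{alpha}, $q_h(x,y)\alpha_h(x,y)\le q_h(y,x)\pi(y)/\pi(x)$, and
$q_h\le Ch^{-n/2}$. Hence $P_h(x,\cdot)\le\delta_x+c\mu$ with $c=Ch^{-n/2}/\pi(x)$.
As $\mu P_h=\mu$, induction gives $P_h^k(x,\cdot)\le\delta_x+kc\mu$. Since $k\le T/h$,
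\[
P_h^k(x,dy)\le\delta_x(dy)+Ch^{-1-n/2}\,e^{\beta(V(x)-V(y))}\,dy .
\]
Let $S=\{y:\ V(y)>2V(x)\text{ and }\Phi(y)>h^{-1}\}$. This set does not contain $x$,
and on it the density above is at most $C\Phi^{1+n/2}e^{-\beta V/2}$. By
Lemma~\ref{prelim}~(B),
\[
\E\big[\Phi(X_k)\one_{\{X_k\in S\}}\big]\le C\int_{\R^n}\Phi^{2+n/2}e^{-\beta V/2}\,dy\le C .
\]
If $X_k\notin S$, then $\Phi(X_k)\le2^{12}\Phi(x)$ or $\Phi(X_k)\le h^{-1}$. If
$|e_k|\le1$, then $\Phi(X_k)\le e^{12K}\Phi(Y_k)$ by Lemma~\ref{prelim}~(A). Therefore
\[
\Phi(X_k)\one_{\{X_k\notin S\}}\le2^{12}\Phi(x)+e^{12K}\Phi(Y_k)+h^{-1}\one_{\{|e_k|>1\}} .
\]
Take expectations, and use Lemma~\ref{prelim}~(C) and $\Phi\ge1$. The second
inequality of the lemma is Chebyshev's.
\end{proof}

In particular $\E\,\Phi(X_k)<\infty$. Since $|y|\le V(y)/K_0$, it follows that
$\epsilon_k$ and the other expectations below are finite.

\paragraph{Strong Accuracy.}

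We next estimate a single step.

\begin{lemma}[Stagnation Probability]\label{reject}
For all $x,y\in\R^n$,
\[
1-\alpha_h(x,y)\le CV(x)^2\big(|y-x|+\sqrt h\,\big)^3 .
\]
\end{lemma}

\begin{proof}
The left side is at most $1$, and the right side is at least
$C\big(|y-x|^3\vee(hV(x))^{3/2}\big)$. So we may assume that $|y-x|\le1$ and
$Ke^KV(x)\le1/h$. By (E) and Lemma~\ref{prelim}~(A), the first three derivatives of
$U$ are then bounded by $Ke^KV(x)$ on the segment from $x$ to $y$. In particular
$b_h=b$ at both endpoints. Expanding the squares in the Gaussian densities shows
that the ratio in \eqref{alpha} is $e^{-\beta G}$, where
\[
G=R(x,y)+\tfrac h4\big(|\nabla U(y)|^2-|\nabla U(x)|^2\big)
\]
and $R$ is the error of the trapezoidal rule:
\begin{equation}\label{trap}
\begin{aligned}
R(x,y)&=U(y)-U(x)-\tfrac12\big\langle\nabla U(x)+\nabla U(y),\,y-x\big\rangle\\
&=-\tfrac12\int_0^1s(1-s)\,D^3U\big(x+s(y-x)\big)\cdot(y-x)^3\,ds .
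\end{aligned}
\end{equation}
Hence $1-\alpha_h(x,y)\le\beta|G|\le CV(x)|y-x|^3+CV(x)^2h\,|y-x|$.
\end{proof}

\begin{lemma}[Size of the Defects]\label{local}
\[
\D_k(r_k)\le Ch^{5/2}\,\E\,\Phi(X_k),\qquad\qquad \D_k(s_k)\le Ch^3\,\Phi(x).
\]
\end{lemma}

\begin{proof}
The defect of the chain comes from truncation and from rejection:
\[
r_k=h\,(b_h-b)(X_k)-(X^*_{k+1}-X_k)\,\one_{\{\zeta_k\ge\alpha_h(X_k,X^*_{k+1})\}} .
\]
We have $|b_h-b|\le|b|\one_{\{h|b|>1\}}\le hK^2V^2$. Also $|b_h|\le KV$, so
\[
\lambda:=|X^*_{k+1}-X_k|+\sqrt h\le CV(X_k)\big(\sqrt h+|\xi_k|\big).
\]
Average over $\zeta_k$ using Lemma~\ref{reject}, and then over $\xi_k$. For $j=1,2$
this gives
\[
\E_k|r_k|^j\le C\big(hV(X_k)\big)^{2j}+CV(X_k)^2\,\E_k\lambda^{3+j}
\le CV(X_k)^{5+j}\,h^{(3+j)/2}.
\]
Thus $\D_k(r_k)\le Ch^{5/2}\,\E V(X_k)^7+Ch^3\,\E V(X_k)^{12}$, which proves the first
bound.

For the solution, $s_k=\int_{t_k}^{t_{k+1}}\big(b(Y(t))-b(Y_k)\big)dt$. Integration by
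parts and It\^o's formula give
\begin{equation}\label{ito}
s_k=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,Lb(Y(t))\,dt
+\sigma\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,Db(Y(t))\,dW(t).
\end{equation}
By (E), $|Lb|+\|Db\|\le CV^2$. By Lemma~\ref{prelim}~(C), the first term has second
moment at most $Ch^4\Phi(x)$. The second term has conditional mean zero and second
moment at most $Ch^3\Phi(x)$. This proves the second bound.
\end{proof}

The main theorem now follows.

\begin{thmI}
Under Assumption~\ref{sa}, $\E^x|\bar X(t)-Y(t)|^2\le C\,\Phi(x)\,h^{3/2}$ for $t\le T$.
\end{thmI}

\begin{proof}
Let $g_k=b(X_k)-b(Y_k)$. By \eqref{defects}, $e_{k+1}=e_k+hg_k+r_k-s_k$, so
\[
\epsilon_{k+1}=\epsilon_k+2h\,\E\langle e_k,g_k\rangle
+2\,\E\langle e_k,\E_kr_k-\E_ks_k\rangle+\E|hg_k+r_k-s_k|^2 .
\]
Apply (D) to the second term, and $2\langle e,a\rangle\le h|e|^2+h^{-1}|a|^2$ to each
part of the third:
\begin{equation}\label{recursion}
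\epsilon_{k+1}\le(1+Ch)\,\epsilon_k+3h^2\,\E|g_k|^2+3\D_k(r_k)+3\D_k(s_k).
\end{equation}
Put $w=K\big(V(X_k)+V(Y_k)\big)$. Then $|g_k|\le w|e_k|$ by (C), and $|g_k|\le w$ by (E).
Hence
\[
h^2|g_k|^2\le h^2w^2|e_k|\le h|e_k|^2+h^3w^4 .
\]
With Lemmas~\ref{prelim}~(C) and~\ref{local}, the recursion becomes
\[
\epsilon_{k+1}\le(1+Ch)\,\epsilon_k+Ch^{5/2}\big(\Phi(x)+\E\,\Phi(X_k)\big).
\]
Now insert Lemma~\ref{moments}. The new term $Ch^{3/2}\epsilon_k$ is at most
$Ch\,\epsilon_k$, so
\[
\epsilon_{k+1}\le(1+Ch)\,\epsilon_k+Ch^{5/2}\,\Phi(x).
\]
Since $\epsilon_0=0$ and $kh\le T$, we obtain $\epsilon_k\le Ch^{3/2}\Phi(x)$. Finally,
for $t_k\le t<t_{k+1}$,
\begin{equation}\label{between}
\bar X(t)-Y(t)=e_k-\int_{t_k}^tb(Y(s))\,ds,
\end{equation}
and the integral has second moment at most $Ch^2\Phi(x)$.
\end{proof}

\section{Inertial Langevin}\label{sec:inertial}

This section is not needed for Theorem~\ref{main}. It applies the recursion
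\eqref{recursion} to \eqref{sde2}, with $V=1+U$ as before.

\subsection{Preliminaries}

Let $Y^x$ be the solution of \eqref{sde2} started at $x$. All these solutions are
driven by the same $W$.

\begin{Assumption}\label{sa2}
Parts (C) and (E) of Assumption~\ref{sa} hold for $U$, with $-\nabla U$ in the role
of $b$, and $\mu(U^\ell)<\infty$ for all $\ell\ge1$. Moreover, for some $K$ and all
sufficiently small $t>0$,
\begin{equation}\label{flow}
\E|Y^x(t)-Y^y(t)|^2\le(1+Kt)\,|x-y|^2\qquad\text{for all }x,y\in\R^{2n}.
\end{equation}
\end{Assumption}

Part (C) forces $U\ge0$, so $V\ge1$ and Lemma~\ref{prelim}~(A) remains valid.
Condition \eqref{flow} is Assumption~5.1~(A) of \cite{BV}. The following lemma,
proved in \S\ref{sec:lemmas}, shows what the two parts of that assumption amount to.

\begin{lemma}[Conditions on the Flow]\label{lipschitz}
Let Assumption~\ref{sa2} hold.
\begin{description}
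\item[A)] The force $\nabla U$, and hence the drift $b$ of \eqref{sde2}, is globally
Lipschitz.
\item[B)] There is no $K$ such that $\E|Y^x(t)-Y^y(t)-(x-y)|^2\le Kt^2|x-y|$ for all
$x,y$ and all small $t$.
\end{description}
\end{lemma}

\subsection{MAGLA and its Properties}

\begin{lemma}[Invariance and Stagnation Probability]\label{reject2}
Under Assumption~\ref{sa2}, MAGLA preserves $\mu$. For $x=(q,p)$ and $y=(q',p')$,
\[
1-\alpha_h(x,y)\le CV(q)^2\big(|q'-q|+h\big)^3 .
\]
\end{lemma}

\begin{proof}
The positions $q$ and $q'$ determine the intermediate momenta in \eqref{gla}:
\[
u=h^{-1}M(q'-q)+\tfrac h2\nabla U(q),\qquad v=h^{-1}M(q'-q)-\tfrac h2\nabla U(q').
\]
So $q_h(x,y)=\det(M/h)\,o(p,u)\,o(v,p')$, where $o$ is the transition density of an
Ornstein--Uhlenbeck half-step. Exchanging $q$ and $q'$ turns $(u,v)$ into $(-v,-u)$.
The Gaussian kernel $o$ satisfies $o(-a,-a')=o(a,a')$, and
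$e^{-\beta\kappa(a)}o(a,a')$ is symmetric in $(a,a')$. Hence the ratio in
\eqref{alpha2} is
\[
\frac{o(-p',v)\,o(u,p)\,\pi(y)}{o(v,-p')\,o(p,u)\,\pi(x)}=e^{-\beta G},\qquad
G=U(q')-U(q)+\kappa(v)-\kappa(u).
\]
Substituting $u$ and $v$ gives, with $R$ as in \eqref{trap},
\[
G=R(q,q')+\tfrac{h^2}4\big(\kappa(\nabla U(q'))-\kappa(\nabla U(q))\big).
\]
If $|q'-q|\le1$, then $|G|\le CV(q)|q'-q|^3+CV(q)^2h^2|q'-q|$ by (E) and
Lemma~\ref{prelim}~(A), and the bound follows. Otherwise the bound is trivial.

Since $G$ does not involve $p'$, we have $\alpha_h(x,\varphi y)=\alpha_h(x,y)$. The move
$X_k\mapsto\varphi X_{k+1}$ is therefore the ordinary Metropolis--Hastings step with
proposal density $q_h(x,\varphi y)$. This step preserves $\mu$, and so does $\varphi$.
\end{proof}

\begin{thmII}
Under Assumption~\ref{sa2}, $\E_\mu|\bar X(t)-Y(t)|^2\le Ch^2$ for $t\le T$.
\end{thmII}

\begin{proof}
Define $e_k$, $\epsilon_k$, $r_k$ and $s_k$ as in \S\ref{sec:over}, with $\E=\E_\mu$
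and $\xi_k=\big(0,\sigma(W(t_{k+1})-W(t_k))\big)$. Write $O(h^a)$ for a random variable
whose $L^m$ norm is at most $C_mh^a$ for every finite $m$. Both $X_k=(Q,P)$ and $Y(t)$
have law $\mu$. Hence $P$, $V(Q)$, $\nabla U(Q)$ and $b(Y(t))$ are $O(1)$.

By \eqref{gla}, $Q^*-Q=O(h)$, so $\nabla U(Q^*)-\nabla U(Q)=O(h)$ by
Lemma~\ref{lipschitz}~(A). Expanding $B$ in powers of $h$ in \eqref{gla}, we find
\begin{multline*}
X^*_{k+1}-X_k-hb(X_k)-\xi_k\\
=\Big(hM^{-1}\eta_k,\ \sigma\int_{t_k}^{t_{k+1}}
\big(e^{-\gamma M^{-1}(t_{k+1}-s)}-I\big)\,dW(s)\Big)+O(h^2).
\end{multline*}
The leading term is $O(h^{3/2})$ and has conditional mean zero. The defect $r_k$
equals the left side plus, in case of rejection, the jump
$J=\varphi X_k-X^*_{k+1}=O(1)$. By Lemma~\ref{reject2},
\[
\E_k\big[\,|J|^j\big(1-\alpha_h(X_k,X^*_{k+1})\big)\big]=O(h^3),\qquad j=1,2 .
\]
Thus $\E|r_k|^2\le Ch^3$ and $\E_kr_k=O(h^2)$, so $\D_k(r_k)\le Ch^3$.

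Formula \eqref{ito} holds with the generator of \eqref{sde2} as $L$ and with $(0,dW)$
in place of $dW$. Here $Db$ is bounded, and $Lb=(Db)\,b$ because $b$ is affine in $p$.
Hence $\D_k(s_k)\le Ch^3$ as well.

Each $\epsilon_k$ is finite, since $e_0=0$ and both processes have square-integrable
increments. Beyond this, the derivation of \eqref{recursion} used only (D), which a
Lipschitz drift satisfies. Now $|g_k|\le C|e_k|$, so
$\epsilon_{k+1}\le(1+Ch)\epsilon_k+Ch^3$ and $\epsilon_k\le Ch^2$. Identity
\eqref{between} extends the bound to all $t\le T$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The order $3/4$ has a simple origin. A step is rejected with probability
$O(h^{3/2})$, and a rejection costs a squared error $O(h)$. These costs add up over
$O(1/h)$ steps to a mean-square error $O(h^{3/2})$.

The difficulty was that the constants in this count grow with the energy. However,
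the energy enters the recursion with the factor $h^{5/2}$, while the recursion can
absorb any term of size $h\,\epsilon_k$. The weak estimate of Lemma~\ref{moments} is
therefore enough. That estimate uses only the Metropolis--Hastings rule and the
bound $q_h\le Ch^{-n/2}$, so it does not depend on the drift of the proposal. This is
why truncation plays no role in finite-time accuracy.

On bounded time intervals, the uniform moment bound now comes out as a consequence:
Lemma~\ref{moments} and Theorem~\ref{main} together give $\E^x\Phi(X_k)\le C\Phi(x)$
for $t_k\le T$. No bound uniform over all times is needed, and none is claimed.

\section{Proof of Lemmas~\ref{prelim} and~\ref{lipschitz}}\label{sec:lemmas}

\paragraph{Proof of Lemma~\ref{prelim}.}

\begin{description}
\item[A)] By Assumption~\ref{sa}~(E), $|\nabla\log V|\le K$.

\item[B)] By Assumption~\ref{sa}~(A), the integrand is at most a constant times
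$e^{-cK_0|y|/2}$.

\item[C)] Let $\tau_N$ be the first time that $|Y|\ge N$. It\^o's formula and
Assumption~\ref{sa}~(B) give
\[
\E^x\,U\big(Y(t\wedge\tau_N)\big)^{12}\le U(x)^{12}+M_{12}\,t .
\]
The left side is at least $(K_0N)^{12}\,\mathbb P(\tau_N\le t)$, so there is no
explosion. Let $N\to\infty$, and use Fatou's lemma and $\Phi\le2^{11}(1+U^{12})$. \qed
\end{description}

\paragraph{Proof of Lemma~\ref{lipschitz}.}

Fix $x,y$ and let $Z=Y^x-Y^y$. The noise cancels, so $Z$ is continuously
differentiable with $Z'=b(Y^x)-b(Y^y)$.

\begin{description}
\item[A)] As $t\to0$, the quotient $F_t=(|Z(t)|^2-|Z(0)|^2)/t$ tends almost surely to
$2\langle x-y,b(x)-b(y)\rangle$. Consider the event
$\{\sigma\sup_{s\le t}|W(s)|\le1/2\}$. On it, for small $t$, both solutions stay within
distance one of their starting points, so $F_t$ is bounded uniformly in $t$. Its
complement has probability $o(t)$, and there $F_t\ge-|x-y|^2/t$. Bounded convergence
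and \eqref{flow} give
\[
2\langle x-y,\,b(x)-b(y)\rangle\le\liminf_{t\to0}\E F_t\le K|x-y|^2 .
\]
Take $x=(q,p)$ and $y=(q',0)$, where $p$ has length $|q-q'|$ and points in the
direction of $\nabla U(q')-\nabla U(q)$. This yields
\[
|\nabla U(q)-\nabla U(q')|\le\big(K+(1+\gamma)\|M^{-1}\|\big)\,|q-q'| .
\]

\item[B)] Dividing the proposed inequality by $t^2$ and applying Fatou's lemma would
give $|b(x)-b(y)|^2\le K|x-y|$. For $x=(q,p)$ and $y=(q,0)$ this implies
$|M^{-1}p|^2\le K|p|$, which fails for large $p$. \qed
\end{description}

\begin{thebibliography}{99}

\bibitem{ALPW} C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang,
\emph{Explicit convergence bounds for Metropolis Markov chains: isoperimetry,
spectral gaps and profiles}, arXiv:2211.08959.

\bibitem{At} Y.~F. Atchad\'e,
\emph{An adaptive version for the Metropolis adjusted Langevin algorithm with a
truncated drift}, Methodol. Comput. Appl. Probab. \textbf{8} (2006), 235--254.

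\bibitem{BC} A.~Belloni and V.~Chernozhukov,
\emph{On the computational complexity of MCMC-based estimators in large samples},
Ann. Statist. \textbf{37} (2009), 2011--2055.

\bibitem{BIK} W.-J. Beyn, E.~Isaak, and R.~Kruse,
\emph{Stochastic C-stability and B-consistency of explicit and implicit Euler-type
schemes}, J. Sci. Comput. \textbf{67} (2016), 955--987.

\bibitem{BH} N.~Bou-Rabee, M.~Hairer, and E.~Vanden-Eijnden,
\emph{Non-asymptotic mixing of the MALA algorithm}, arXiv:1008.3514.

\bibitem{BV} N.~Bou-Rabee and E.~Vanden-Eijnden,
\emph{Pathwise accuracy and ergodicity of Metropolized integrators for SDEs},
Comm. Pure Appl. Math. \textbf{63} (2010), 655--696; arXiv:0905.4218.

\bibitem{FS} M.~Fathi and G.~Stoltz,
\emph{Improving dynamical properties of metropolized discretizations of overdamped
Langevin dynamics}, arXiv:1505.04905.

\bibitem{Gy} I.~Gy\"ongy,
\emph{A note on Euler's approximations}, Potential Anal. \textbf{8} (1998), 205--216.

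\bibitem{HMS} D.~J. Higham, X.~Mao, and A.~M. Stuart,
\emph{Strong convergence of Euler-type methods for nonlinear stochastic differential
equations}, SIAM J. Numer. Anal. \textbf{40} (2002), 1041--1063.

\bibitem{MT} G.~N. Milstein and M.~V. Tretyakov,
\emph{Stochastic Numerics for Mathematical Physics}, Springer, 2004.

\bibitem{RT} G.~O. Roberts and R.~L. Tweedie,
\emph{Exponential convergence of Langevin distributions and their discrete
approximations}, Bernoulli \textbf{2} (1996), 341--363.

\bibitem{TZ} M.~V. Tretyakov and Z.~Zhang,
\emph{A fundamental mean-square convergence theorem for SDEs with locally Lipschitz
coefficients and its applications}, SIAM J. Numer. Anal. \textbf{51} (2013),
3135--3162; arXiv:1212.1352.

\end{thebibliography}

\end{document}
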